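# A short exchange proof of the approximation scheme for the discounted {0-1} knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Discounted {0-1} Knapsack Problem (D{0-1}KP) asks for a most valuable selection of at most one item from each of $n$ groups under a capacity constraint. He et al. gave a $(1+\varepsilon)$-approximation scheme for it, Poly-DKP, of complexity $O(n^3/\varepsilon)$. We derive this theorem from one exchange lemma that does not mention item values. First, the lemma yields a scheme of complexity $O(n^2/\varepsilon)$, whose guarantee takes one inequality and needs no scaled instance or estimate of the optimum. Second, it yields the theorem for Poly-DKP itself, with values rounded as in the text of He et al. Their pseudocode rounds differently, and we show that this version does not have the stated guarantee. The discarding rule in the faster scheme is Sahni's; our contribution is the economy of the proof.

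**Keywords:** Discounted {0-1} knapsack problem; Approximation scheme; Exchange argument; Interval partitioning

## 1. Introduction

The Discounted {0-1} Knapsack Problem (D{0-1}KP) is a variant of the knapsack problem in which two items can be taken together at a reduced weight. Guldan [4] introduced it and solved it by dynamic programming, and Rong et al. [9] developed further exact algorithms. He et al. [5, Theorem 2] gave a fully polynomial-time approximation scheme, Poly-DKP, of complexity $O(n^3/\varepsilon)$. That theorem is the subject of this article.

D{0-1}KP is a special case of the multiple-choice knapsack problem, for which approximation schemes have long been known [2,7]. In particular, the bound $O(n^2/\varepsilon)$ follows from [1]. The usual proof scales the values and solves the scaled instance exactly, following Ibarra and Kim [6]; see [12, Chapter 8]. Another approach thins out the lists of partial solutions used in dynamic programming [8], either by additive intervals (Sahni [10]) or by geometric ones (see Woeginger [13]). Sahni's *interval partitioning* is the work closest to ours. Recent papers simplify exact knapsack algorithms [11] and accelerate approximate ones [3], using considerably heavier tools.

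Our aim is to reduce the proof to as few steps as possible. The article contains three things: (1) an exchange lemma that holds for any labelling of partial solutions; (2) two short consequences, namely a **Rec**ord-based scheme (Rec-DKP) of complexity $O(n^2/\varepsilon)$ and the theorem for Poly-DKP as defined in the text of [5]; and (3) counterexamples to the guarantee for the pseudocode in [5]. The proofs use no outside results. We claim neither a new algorithmic technique nor a new time bound.

Section 2 fixes the notation. Section 3 proves the exchange lemma, and Section 4 applies it to the two schemes. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2. Preliminary

**Definition 1** (D{0-1}KP [4,5]). Group $i$ $(i=0,\dots,n-1)$ consists of the items $3i$, $3i+1$ and $3i+2$. The values $p_k$, weights $w_k$ and capacity $C$ are positive integers with

$$p_{3i+2}=p_{3i}+p_{3i+1},\qquad \max(w_{3i},w_{3i+1})<w_{3i+2}<w_{3i}+w_{3i+1},\qquad w_{3i+2}\le C .$$

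A *packing* is a set of items, at most one from each group, of total weight at most $C$. We write $p(A)$ for the total value of a set $A$. The task is to find a packing of the largest value, denoted by $Opt$.

**Definition 2** (Fully polynomial-time approximation scheme). This is an algorithm that, for every $0<\varepsilon<1$, returns a packing whose value $App$ satisfies $Opt\le(1+\varepsilon)App$, in time polynomial in the input size and $1/\varepsilon$.

As in [5], complexity counts elementary operations, including rounding down. For rational $\varepsilon$, all numbers below have polynomial length.

## 3. Sweep-DKP: the exchange lemma for D{0-1}KP

Both schemes are instances of Algorithm 1, with different labels.

**Algorithm 1** Sweep-DKP.

1. Set $L_0\leftarrow\{\varnothing\}$.
2. **For** $i=0$ to $n-1$:
   - Let $U_i$ consist of the packings obtained by adding at most one item of group $i$ to a member of $L_i$.
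   - Give each member of $U_i$ a label.
   - For each label that occurs, put one lightest packing with that label into $L_{i+1}$. Ties are broken arbitrarily.

We store a packing by its totals, its last item and a pointer to its predecessor. Suppose the labels lie in $\{0,\dots,m\}$, where $m\ge1$, and each takes constant time to compute. Then $|U_i|\le4(m+1)$, and one pass through $U_i$ with an array indexed by labels produces $L_{i+1}$. The sweep therefore costs $O(nm)$.

**Lemma 1.** *Every packing can be turned into a member of $L_n$ by $n$ exchanges. Exchange $i$ $(i=0,\dots,n-1)$ replaces a member of $U_i$ contained in the current packing by a member of $U_i$ with the same label.*

**Proof.** Suppose the part of the current packing in the groups before $i$ belongs to $L_i$, as it does for $i=0$. Then its part in groups $0,\dots,i$ belongs to $U_i$. Replace that part by the member of $L_{i+1}$ with the same label. The replacement is no heavier and uses no later group, so we again have a packing, and the supposition holds for $i+1$. For $i=n$ it says that the whole packing belongs to $L_n$. □

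## 4. Two approximation schemes for D{0-1}KP

### 4.1. Rec-DKP: the record-based approximation scheme

Let $m=\lceil n/\varepsilon\rceil$. Let $M_i$ be the current record, that is, the largest value in $U_0\cup\dots\cup U_i$. It is positive because item $0$ fits. Rec-DKP runs Algorithm 1, giving $A\in U_i$ the label

$$\lfloor m\,p(A)/M_i\rfloor\in\{0,\dots,m\},$$

and returns the most valuable packing it has seen.

**Theorem 1.** *Rec-DKP is a fully polynomial-time approximation scheme for D{0-1}KP, of complexity $O(n^2/\varepsilon)$.*

**Proof.** The cost is $O(nm)$. Apply Lemma 1 to an optimal packing. Members of $U_i$ with the same label differ in value by less than $M_i/m\le App/m$, so each exchange loses less than $App/m$. The final packing was seen by the algorithm, so its value is at most $App$. Hence

$$Opt\le App+n\cdot\frac{App}{m}\le(1+\varepsilon)App.\qquad\square$$

This completes the proof that D{0-1}KP has a scheme within the bound of [5]. We next obtain the statement for the particular algorithm named there.

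### 4.2. Poly-DKP: the approximation scheme of He et al.

The text of [5, Section 4.1] sets

$$p_{\max}=\max_k p_k,\qquad K=\max\Big(\frac{\varepsilon p_{\max}}{2n},\,1\Big),\qquad q_k=\Big\lfloor\frac{p_k}{K}\Big\rfloor. \tag{1}$$

Starting from $E[-1,0]=0$, with all other entries of that row and all entries at negative $j$ equal to $+\infty$, Poly-DKP computes

$$E[i,j]=\min\Big(E[i-1,j],\ \min_{3i\le k\le 3i+2}\big(E[i-1,j-q_k]+w_k\big)\Big)$$

for $0\le j\le\sum_{h=0}^{n-1}q_{3h+2}$. It returns the packing $Y$ traced back from the largest $j$ with $E[n-1,j]\le C$.

Entries above $C$ never lead to entries at most $C$, so they may be ignored. The remaining computation is Algorithm 1 with the label $q(A)=\sum_{k\in A}q_k$: the entry $E[i,j]$ is the weight of the packing kept in $L_{i+1}$ for label $j$. Thus $Y$ is the member of $L_n$ with the largest label.

**Theorem 2** (He et al. [5]). *With the rounding (1), Poly-DKP is a fully polynomial-time approximation scheme for D{0-1}KP, of complexity $O(n^3/\varepsilon)$.*

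**Proof.** The indices $j$ are at most $np_{\max}/K\le2n^2/\varepsilon$, which gives the complexity. Apply Lemma 1 to an optimal packing $X$. Every exchange preserves $q$, so $q(Y)\ge q(X)$. If $K=1$, then $q=p$ and $Y$ is optimal. Otherwise $nK=\varepsilon p_{\max}/2\le\varepsilon\,Opt/2$, because every item fits. Since $X$ has at most $n$ items,

$$p(Y)\ge Kq(Y)\ge Kq(X)\ge Opt-nK\ge\Big(1-\frac\varepsilon2\Big)Opt\ge\frac{Opt}{1+\varepsilon}.\qquad\square$$

The pseudocode in [5, Algorithm 2] departs from (1). It lowers $q_{3i}$ by one when $q_{3i}=q_{3i+1}$, and then sets $q_{3i+2}=q_{3i}+q_{3i+1}$. These changes invalidate the inequality $q_k\ge p_k/K-1$ used in the proof there. The following examples show that the stated guarantee fails as well, so the theorem has to be read with (1).

**Example 1.** Take two groups with values $(2,2,4)$ and $(1,2,3)$, weights $(3,3,5)$ and $(3,3,4)$, and $C=5$. For every $\varepsilon$ we have $K=1$, and the pseudocode gives both groups the scaled values $(1,2,3)$. No two items fit together. The pseudocode therefore returns the lighter item of scaled value $3$, whose true value is $3$. Since $Opt=4$, its ratio is $4/3$ however small $\varepsilon$ is.

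**Example 2.** Requiring $p_{3i}<p_{3i+1}$ does not restore the ratio $1+\varepsilon$. Take three groups with values $(28,29,57)$ and weights $(3,3,4)$, and a fourth with values $(40,50,90)$ and weights $(10,10,11)$. Let $C=12$ and $\varepsilon=8/9$, so that $K=10$. The scaled values are $(1,2,3)$ in the first three groups and $(4,5,9)$ in the fourth.

An item of the fourth group fits only alone, so the largest scaled value of a packing is $9$. The lightest packing attaining it is the single item of value $90$. But $Opt=171$, and $171/90>1+\varepsilon$.

## 5. Comparison with earlier proofs

The proof in [5] develops an exact algorithm with its recovery procedure and passes to a scaled instance. It then bounds the table size in two cases, proves $App\ge p_{\max}/2$, and compares the optima of the two instances. The textbook scaling proof [12] is shorter. It still needs an exact algorithm, a scaled instance, a lower bound on $Opt$ to justify the scale, and an estimate of the table size. Geometric thinning [13] needs a bound on a product of errors and a logarithmic count of intervals.

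The proof of Theorem 1 uses none of these steps. The number of labels is fixed by definition. The loss is measured against the algorithm's own output, which gives the ratio $1+\varepsilon$ directly. All exchanges act on a complete packing, so the only induction, in Lemma 1, carries no error term.

The ingredients have earlier sources. Partitioning the range up to the current best value is Sahni's idea [10], and Rec-DKP is his method applied to groups. Replacing a partial solution by a lighter one is the dominance principle of [8]. The last chain of inequalities in Theorem 2 is the standard one [6,12].

Our arrangement separates the exchange from all numerical estimates, so that one lemma serves both interval partitioning and scaling. Relative to Sahni's argument, the gain is modest and expository; we have not found a proof resting on a different principle.

## 6. Conclusions and further works

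One exchange lemma and one inequality give a fully polynomial-time approximation scheme for D{0-1}KP of complexity $O(n^2/\varepsilon)$. The same lemma proves the theorem of He et al. for Poly-DKP with the rounding (1).

Neither the lemma nor Theorem 1 uses the discount relations. A natural next question is whether a comparably short argument can give a scheme for D{0-1}KP whose running time is nearly linear in $n$ and polynomial in $1/\varepsilon$.
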